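# Feature Selection, Feature Memorization and Border Rank in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Mao, Zhang and Long proposed that a recurrent network can reconcile feature selection with feature memorization either by gating or by enlarging its state. We determine how much state a gate is worth on tests in which flags specify which real-valued features are copied into $k$ memory slots. Every such test defines a tensor, and the least state dimension of Vanilla RNN is the border rank of that tensor, up to an additive $k$. The gates of PRU and LSTM never save more than a constant factor. The gates of GRU can reduce the dimension quadratically, and no further. On a test of copying vector registers, GRU needs dimension $k$ and the other three models need $k^{\omega/2+o(1)}$, where $\omega$ is the exponent of matrix multiplication. We also give a test on which GRU needs $\Theta(k^{3/2})$ dimensions, and one on which replacing tanh by its piece-wise linear surrogate raises the dimension from $k+1$ to $\lceil 3k/2\rceil$.

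## 1 Introduction

A recurrent neural network (RNN) has one state vector, which must both take in new features and preserve old ones. Zhu et al. (2019) isolated this conflict in their Flagged-1-Bit (F1B) test, where a flag marks the one bit of a sequence that must be remembered. They compared Vanilla RNN with three gated models, PRU, GRU and LSTM, and argued that gates and extra state dimensions are alternative remedies. They closed by suggesting tests with several flags, and by asking whether simpler gates and a slightly larger state would be a good compromise.

The gap they discuss is between dimensions 1 and 2. How large can it become? What determines it, and does it matter which gates a model has?

In this work we answer these questions for *selection tests*. The network keeps $k$ real-valued features, and at each step a flag tells every memory slot which stored or incoming feature to take. These instructions form a tensor. We prove that its border rank determines the state dimension of Vanilla RNN, PRU and LSTM up to constant factors. Thus a state at most five times larger always replaces the gates of LSTM. GRU behaves differently, because its reset gate acts before a weight matrix.

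Table 1 lists the consequences for four explicit tests. The lower bounds allow arbitrary real weights, which may depend on the sequence length.

**Table 1.** Least state dimension for a test with $k$ slots. The function $g$ is the piece-wise linear surrogate of tanh.

| Test | GRU | PRU, LSTM | Vanilla (tanh) | Vanilla ($g$) |
|---|---|---|---|---|
| Window | $k$ | $k$ | $k+1$ | $\lceil 3k/2\rceil$ |
| Copy, scalars | $k$ | $\Theta(k^2)$ | $(1+o(1))k^2$ | $(1+o(1))k^2$ |
| Copy, vectors | $k$ | $k^{\omega/2+o(1)}$ | $k^{\omega/2+o(1)}$ | $k^{\omega/2+o(1)}$ |
| Gather | $\Theta(k^{3/2})$ | $\Theta(k^2)$ | $\Theta(k^2)$ | $\Theta(k^2)$ |

The main text states the results and explains the mechanisms behind them. Complete proofs follow in the Supplementary Material.

## 2 Recurrent Neural Networks

We use the models as formulated by Zhu et al. The input is $X_t$, the state is $s_t\in\mathbb R^K$, and $\sigma$ is the logistic function.

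**Vanilla RNN** has $s_t=\tanh(WX_t+Us_{t-1}+b)$. We also consider the version with $g(x)=\max(-1,\min(1,x))$ in place of tanh.

**GRU** has a reset gate $r_t$ and an update gate $z_t$, each obtained by applying $\sigma$ to an affine function of $(X_t,s_{t-1})$. Its update is
$$\tilde s_t=\tanh\big(WX_t+U(r_t\odot s_{t-1})+b\big),\qquad s_t=z_t\odot\tilde s_t+(1-z_t)\odot s_{t-1}.$$

**PRU** has the same update with $r_t=1$.

**LSTM** has the update
$$s_t=i_t\odot\tilde s_t+f_t\odot s_{t-1},\qquad d_t=o_t\odot\tanh(s_t).$$
The gates $i_t,f_t,o_t$ apply $\sigma$, and the candidate $\tilde s_t$ applies tanh, to affine functions of $(X_t,s_{t-1},d_{t-1})$. Following Zhu et al., we regard the cell $s_t$ as the state.

### 2.1 Related Works

Goudreau et al. (1994) separate first-order from second-order RNNs with threshold units. Weiss et al. (2018) and Merrill et al. (2020) compare finite-precision and saturated models, and find that LSTM can count while GRU cannot. Our tests order these two models the other way. Hewitt et al. (2020) construct networks for bounded Dyck languages, using half as many units for LSTM as for Vanilla RNN.

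Lizaire et al. (2024) study how the rank of the weight tensor of a second-order RNN affects its expressivity. Lizaire et al. (2026) separate second-order RNNs from networks that are nonlinear only between layers. Arefin et al. (2026) relate rank and border rank to the width of multiplicative feed-forward blocks. In our setting the tensor belongs to the task, and the network may encode its memory nonlinearly.

Several tools are borrowed. Obtaining products from small perturbations of smooth neurons follows Lin et al. (2017) and Rolnick and Tegmark (2018). O-minimality was applied to sigmoidal networks by Macintyre and Sontag (1993). The Window constructions adapt the multiplication algorithms of Toom and Karatsuba. The Gather lower bound is an algebraic counterpart of the bound of Pippenger and Yao (1982) for two-stage switching networks, and it counts products of entries in the manner of Shoup and Smolensky (1997).

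## 3 Selection Tests

**Definition 1 (Selection Process).** A selection process has $k$ slots, an information dimension $d$ and a finite set $\mathcal A$ of flags. Each flag $a$ has a $k\times(k+d)$ matrix $M_a$ whose rows are standard basis vectors. The input $X_t$ consists of $x_t\in[-1,1]^d$ and the one-hot code of a flag $a_t$. The memory is
$$m_0=0,\qquad m_t=M_{a_t}\begin{bmatrix}m_{t-1}\\x_t\end{bmatrix}.$$
To exclude redundant slots, we require a *filling word*: a flag sequence after which the slots hold entries from $k$ different positions of the information sequence.

**Definition 2 (Selection Test).** A model passes the test of a selection process at dimension $K$ if, for every $n$ and $\varepsilon>0$, there are parameters, an initial state and an affine read-out $\Phi:\mathbb R^K\to\mathbb R^k$ such that $\|\Phi(s_n)-m_n\|_\infty\le\varepsilon$ on all inputs of length $n$.

We write $K_{\rm RNN}$, $K_g$, $K_{\rm PRU}$, $K_{\rm LSTM}$ and $K_{\rm GRU}$ for the least passing dimensions. Every encoding of the flags is a linear image of the one-hot code, so our lower bounds hold for all encodings.

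**Definition 3 (Border Rank).** The rank of a family of matrices $(M_a)$ is the least number of terms in a real decomposition
$$M_a=\sum_l\alpha_l(a)\,u_lv_l^{\rm T}\qquad\text{for all }a.\tag{1}$$
Its border rank $\rho$ is the least integer such that the family is a limit of families of rank at most $\rho$.

Every selection test has $\rho\ge k$, because the last matrix of a filling word has rank $k$, as do all nearby matrices. We use three examples.

- **Window$(k)$** keeps the last $k$ flagged scalars. Write $y_0$ for the input and $y_1,\dots,y_k$ for the slots. The flag *hold* leaves the slots unchanged, and *push* replaces them by $y_0,\dots,y_{k-1}$. A word of $k$ pushes is filling.
- **Copy$(p,d)$** has registers $0,\dots,p$, each holding a $d$-vector, so $k=(p+1)d$. Register 0 receives $x_t$ at every step. The flag $(i,j)$, with $1\le i\le p$ and $0\le j\le p$, copies the old content of register $j$ into register $i$. Any flag followed by $(1,0),\dots,(p,0)$ is a filling word.
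- **Gather$(p)$** has $d=p$ and $k=2p$. An inbox of $p$ slots receives $x_t$ at every step. Each map $\pi:[p]\to[p]$ is a flag, which copies old inbox entry $\pi(i)$ into working slot $i$ for all $i$. A further flag *hold* preserves the working slots. Two identity flags form a filling word.

We use real features because a bit can be protected by saturation alone. In the F1B test the information bit $X^{\rm I}_t$ and the flag bit $X^{\rm F}_t$ lie in $\{\pm1\}$, and $X^{\rm F}_t=1$ exactly once. The unit
$$s_t=g(2s_{t-1}+X^{\rm I}_t+X^{\rm F}_t+1),\qquad s_0=-1,$$
stays at $-1$ until the flag, takes the flagged bit, and then keeps it. Hence the one-dimensional impossibility claim in Theorem 2 of Zhu et al. does not hold for the activation in which they analyse it. We do not use that claim.

## 4 Theoretical Analysis

**Theorem 1.** *On every selection test, each model needs dimension at least $k$, and each gated model needs at most $K_{\rm RNN}$.*

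We may therefore regard $k$ as the cost of memorization, and any excess as the cost of selection.

### 4.1 Vanilla RNN

**Theorem 2.** *On every selection test, $\rho\le K_{\rm RNN}\le\rho+k$ and $K_g\ge\rho$.*

Let $R(p,d)$ be the real border rank of multiplying a $p\times p$ matrix by a $p\times d$ matrix.

**Theorem 3.** *On Copy$(p,d)$,*
$$R(p,d)\le K_{\rm RNN}\le R(p,d)+(p+3)d.$$
*Both $K_{\rm RNN}$ and $K_g$ are $(1+o(1))k^2$ when $d=1$, and $k^{\omega/2+o(1)}$ when $d=p$.*

**Theorem 4.** *On Window$(k)$, $K_{\rm RNN}=k+1$ and $K_g=\lceil3k/2\rceil$.*

The Copy test involves no arithmetic, yet its optimal networks yield optimal-exponent algorithms for matrix multiplication, and conversely. For $d=p$, using one unit per possible copy takes about $k^{3/2}$ dimensions. The recently announced bound $\omega\le9/4$ (OpenAI, 2026) lowers this to $k^{9/8+o(1)}$. Theorem 4 shows that tanh and $g$, which Zhu et al. treat as equally expressive, differ at a fixed dimension.

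**Intuition of Theorem 2.** The last flag shifts the pre-activation of each unit by a constant. This changes the slope at which the unit operates, but changes neither the signal it receives nor the direction in which it is read out. Each unit thus supplies one term of (1), with its slope as $\alpha_l(a)$. Conversely, the slopes can be set to realize any decomposition, and $k$ further units cancel the resulting offsets.

**Intuition of Theorem 3.** Stack the registers as the rows of a matrix $Y$. A copy instruction multiplies $Y$ by a simple matrix, and these matrices span all $p\times p$ matrices. Since (1) extends linearly, handling every single copy is as hard as handling every product $AY$.

**Intuition of Theorem 4.** A tanh unit can have any positive ratio between its flagged and unflagged slopes. The ratios serve as $k+1$ distinct interpolation points. A useful $g$ unit is active on *hold*, on *push*, or on both, so it offers only three such points.

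### 4.2 Gated RNN Models

**Theorem 5.** *On every selection test,*
$$\rho\le3K_{\rm PRU},\qquad\rho\le4K_{\rm LSTM},\qquad\rho\le2K_{\rm GRU}^2+3K_{\rm GRU}.$$
*Consequently $K_{\rm RNN}$ is at most each of $4K_{\rm PRU}$, $5K_{\rm LSTM}$ and $2K_{\rm GRU}^2+4K_{\rm GRU}$.*

**Theorem 6.** *GRU passes every Copy test at dimension $k$. All three gated models pass Window$(k)$ at dimension $k$.*

On Copy$(p,1)$, GRU therefore needs $p+1$ dimensions, while Vanilla RNN needs at least $p^2$ and LSTM at least $p^2/4$. So the quadratic bound of Theorem 5 is tight up to a constant. On Copy$(p,p)$, GRU has a polynomial advantage if and only if $\omega>2$. Selection can be costly for GRU as well.

**Theorem 7.** *On Gather$(p)$,*
$$p^{3/2}/9\le K_{\rm GRU}\le2p\big(\lceil\sqrt p\,\rceil+1\big),$$
*and each of the other models needs $\Theta(p^2)$ dimensions.*

**Intuition of Theorems 5 and 6.** A PRU or LSTM unit receives three or four signals that were formed before the flag was seen. Its gates only reweight them, so it supplies three or four terms of (1). In GRU the flag acts on both sides of $U$. The reset gate chooses a source and the update gate chooses a destination, so each of the $K^2$ entries of $U$ can carry a separate copy.

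**Intuition of Theorem 7.** The two sides of $U$ form a two-stage switch. The first stage sends each feature to the blocks of $\sqrt p$ slots that need it, and the second sorts the features within each block. For the lower bound, the Jacobian of GRU is quadratic in only $5K$ flag-dependent numbers. This limits how many selection matrices it can approach.

## 5 Concluding Remarks

On selection tests, the compromise suggested by Zhu et al. is available for PRU and LSTM, whose gates can all be exchanged for a constant factor in dimension. It is not available for GRU, and the reason is the position of the reset gate. Some implementations apply that gate after $U$, using $r_t\odot(Us_{t-1})$. Each unit then receives five flag-independent signals, and the proof of Theorem 5 gives $\rho\le5K$. The two versions of GRU thus differ quadratically on Copy$(p,1)$.

Our results concern representation at arbitrarily small error, with an affine read-out applied immediately after the last input. They do not address training or fixed precision. They also leave open the largest dimension that GRU can need when $d\le k$, which lies between order $k^{3/2}$ and order $k^2$.

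## Supplementary Material

### A Three Lemmas

A gate whose pre-activation depends only on the flag can approach any prescribed $0/1$ function of the flag. With $n$ and the other parameters fixed, $s_n$ is uniformly continuous in the gate values and the inputs. In constructions we therefore treat such gates as exactly 0 or 1, and choose their weights last.

For the lower bounds, fix a filling word and let $n-1$ be its length. The vector $y=(m_{n-1},x_n)\in[-1,1]^{k+d}$ consists of $k+d$ different input entries. Set all other information entries to zero. Let $F_a(y)$ be the value of $\Phi(s_n)$ when the last flag is $a$.

**Lemma 1.** *Suppose a model passes the test at dimension $K$, and let $\delta>0$. Then there are parameters and a set of points $y$ of positive measure at which, for every $a$, the Jacobian $DF_a(y)$ exists and is entrywise within $\delta$ of $M_a$.*

*Proof.* The real field with exponentiation is o-minimal (Wilkie, 1996). Consequently, for every family of subsets of $\mathbb R$ definable in this structure, there is an $N$ such that each member is a union of at most $N$ points and intervals (van den Dries, 1998, Chapter 3).

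Let $E(y)$ be one coordinate of $F_a(y)-M_ay$. Since $K$ and $n$ are fixed, $E$ is definable jointly in $y$, the weights, the initial state and $\Phi$. On a line parallel to the $j$-th axis, the set where $\partial_jE$ exists and exceeds $\delta$ therefore has at most $N$ components. Here $N$ does not depend on the line or on the parameters.

Take parameters with error at most $\varepsilon$. Then $|E|\le\varepsilon$, so by the mean value theorem each component has length at most $2\varepsilon/\delta$. By Fubini's theorem, $\partial_jE>\delta$ on at most a fraction $N\varepsilon/\delta$ of the cube. The same argument applies to $\partial_jE<-\delta$.

There are finitely many choices of $a$, $E$ and $j$. For small $\varepsilon$, the exceptional sets together cover less than half of the cube. Finally, each $F_a$ is smooth or piece-wise affine, and hence differentiable almost everywhere. ∎

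A *layer* with activation $\varphi$ is a map $S(y,a)=\varphi(Vy+w(a))$ together with an affine read-out $\Phi$. The function $w$ is arbitrary, since flags are one-hot.

**Lemma 2.** *Let $(M_a)$ be any finite family of real matrices with $k$ rows, and let $y$ range over a bounded set.*

1. *If the family has border rank at most $\rho$, then tanh layers with $\rho+k$ units approximate $M_ay$ uniformly to any accuracy.*
2. *If it has a decomposition (1) with $\rho$ terms and all $\alpha_l(a)\in\{0,1\}$, then a $g$ layer with $\rho+k$ units computes $M_ay$ exactly.*

*Proof.* For the first part, we may perturb the family and assume that (1) holds with $\rho$ terms. Choose $B>\max|\alpha_l(a)|$. Since $\tanh'$ takes every value in $(0,1)$, there are numbers $\beta_l(a)$ with
$$\tanh'\beta_l(a)=\frac{\alpha_l(a)+B}{2B}.$$
Use the units $P_l=\tanh(\beta_l(a)+\eta v_l^{\rm T}y)$. Taylor's formula gives
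$$\frac{2B}{\eta}\sum_lu_lP_l=M_ay+L(y,a)+O(\eta),$$
where
$$L(y,a)=B\sum_lu_lv_l^{\rm T}y+\frac{2B}{\eta}\sum_lu_l\tanh\beta_l(a).$$
The vector $L$ is a linear function of $y$ plus a function of $a$. So $Q=\tanh(\zeta L)$ is a legitimate block of $k$ units. Subtract $Q/\zeta$ in the read-out, choosing first $\eta$ and then $\zeta$ small.

For the second part, choose $\eta$ so that $|\eta v_l^{\rm T}y|\le1$, and use
$$P_l=g\big(\eta v_l^{\rm T}y+2\alpha_l(a)-2\big)=\eta\,\alpha_l(a)v_l^{\rm T}y+\alpha_l(a)-1.$$
Then $\eta^{-1}\sum_lu_lP_l=M_ay+L(a)$ for a vector $L(a)$. For small $\zeta$, the $k$ units $g(\zeta L(a))=\zeta L(a)$ remove this offset exactly. ∎

**Lemma 3.** *Consider a selection test. If layers with $K$ units approximate $M_ay$ to any accuracy on $\|y\|_\infty\le2$, then Vanilla RNN with the same activation passes at dimension $K$.*

*Proof.* Take a layer with error $\delta\le\min(1,\varepsilon)/(n+1)$. Put $s_0=S(0,a)$ for any $a$, and
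$$s_t=S\big((\Phi(s_{t-1}),x_t),\,a_t\big).$$
This is a Vanilla RNN because $\Phi$ is affine. Each $M_a$ is non-expansive in the maximum norm. By induction, $\|\Phi(s_t)-m_t\|_\infty\le(t+1)\delta$, and all arguments of $S$ have norm at most 2. ∎

Using one term per matrix entry in Lemma 2, we obtain for every test
$$K_{\rm RNN},\,K_g\le k(k+d)+k.\tag{2}$$

### B General Bounds

**Proof of Theorem 1.** If $K<k$, the image of $\Phi$ lies in a hyperplane $\lambda^{\rm T}m=\gamma$ with $\lambda\ne0$. After a filling word, the memory can equal either of $\pm\operatorname{sign}(\lambda)$. For $\varepsilon<1$, the first case forces $\gamma>0$ and the second forces $\gamma<0$, a contradiction.

Setting $z_t=r_t=1$, or $i_t=1$ and $f_t=0$, turns a gated model into Vanilla RNN. This gives the second claim. ∎

**Proof of Theorems 2 and 5.** Lemmas 2 and 3 give $K_{\rm RNN}\le\rho+k$.

For the lower bounds, note that in Vanilla RNN, PRU and LSTM each final state coordinate has the form
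$$s_n^l=\psi_{l,a}\big(h_{l1}(y),\dots,h_{l\nu}(y)\big),$$
where the functions $h_{lj}$ do not depend on the last flag $a$. They are the following quantities, with the additive flag term omitted from each pre-activation.

- For Vanilla RNN, $\nu=1$: the pre-activation.
- For PRU, $\nu=3$: the pre-activations of $z_n^l$ and $\tilde s_n^l$, and $s_{n-1}^l$.
- For LSTM, $\nu=4$: the pre-activations of $i_n^l$, $f_n^l$ and $\tilde s_n^l$, and $s_{n-1}^l$.

Let $C$ be the linear part of $\Phi$, with columns $C_l$. The chain rule gives
$$DF_a(y)=\sum_{l=1}^K\sum_{j=1}^{\nu}(\partial_j\psi_{l,a})\;C_l\,\nabla h_{lj}(y)^{\rm T}.\tag{3}$$
At a fixed $y$, this is a decomposition (1) with $\nu K$ terms. By Lemma 1, $(M_a)$ is a limit of such families. Hence $\rho\le\nu K$.

For the activation $g$, discard a null set of points $y$. At the remaining points each $h_{l1}$ is locally affine, and either it is locally constant or no flag places unit $l$ at a kink. So (3) holds with $\nu=1$ and with all coefficients in $\{0,1\}$.

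For GRU, write $s=s_{n-1}$. Let $h^z$ and $h^r$ be the flag-free parts of the gate pre-activations, and $h$ the flag-free part of $WX_n+b$. Then
$$DF_a=C\Big[\Delta_1Dh^z+\Delta_2Ds+\Delta_3Dh+\Delta_3U\big(\Delta_4Dh^r+\Delta_5Ds\big)\Big],\tag{4}$$
where $\Delta_1,\dots,\Delta_5$ are diagonal $K\times K$ matrices and are the only factors that depend on $a$. Each of the first three summands expands into $K$ terms of the form (1). The last expands into $2K^2$ terms, two for each entry of $U$. Lemma 1 gives $\rho\le2K^2+3K$.

The final sentence of Theorem 5 follows from $K_{\rm RNN}\le\rho+k$ and Theorem 1. ∎

### C The Explicit Tests

**Proof of Theorem 3.** Let $y_0$ be register 0, and let $Y$ be the $p\times d$ matrix of the other registers. With $E_{ij}$ denoting matrix units, put
$$A_{i0}=I-E_{ii},\qquad A_{ij}=I-E_{ii}+E_{ij}\quad(j\ge1).$$
The flag $(i,j)$ acts by
$$Y\mapsto A_{ij}\,(Y-\mathbf 1y_0^{\rm T})+\mathbf 1y_0^{\rm T},\qquad y_0\mapsto x.\tag{5}$$
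Apart from the matrix product, (5) has two flag-independent parts, each of rank $d$. Hence $\rho\le R(p,d)+2d$.

Conversely, set $y_0=x=0$, keep only the output $Y$, and subtract the map of flag $(i,0)$ from that of flag $(i,j)$. The result is the family $Y\mapsto E_{ij}Y$, which is the matrix multiplication tensor. These operations are continuous and do not increase rank, so $\rho\ge R(p,d)$. Theorem 2 now gives the displayed bounds.

*The case $d=1$.* The $p^2$ matrices $E_{ij}$ are linearly independent, and remain so under small perturbations. The matrices of a family of rank $\rho$ span at most $\rho$ dimensions. Thus $R(p,1)\ge p^2$, and (2) gives the matching upper bound.

*The case $d=p$.* We use two standard facts (Bini, 1980; Bürgisser et al., 1997, Chapters 15 and 20). The rank of $p\times p$ matrix multiplication is $p^{\omega+o(1)}$, with the same $\omega\ge2$ over $\mathbb R$ and $\mathbb C$. Its complex border rank is at least $p^\omega$. Hence $R(p,p)=p^{\omega+o(1)}$. Since $k=p(p+1)$, only the upper bound on $K_g$ remains.

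Fix $\tau>\omega$, and fix a real decomposition of $p_0\times p_0$ matrix multiplication with at most $p_0^\tau$ terms, where $p_0\ge2$. Take its $t$-th tensor power with $t=\lceil\log_{p_0}p\rceil$, and restrict it to $p\times p$ matrices. The result has $O(p^\tau)$ terms, with coefficients $\alpha_l(A)$ that are linear in $A$.

Each $\alpha_l(E_{ij})$ is a product of $t$ numbers from a fixed finite set, so it takes $t^{O(1)}$ values. For each $l$, the coefficient $\alpha_l(A_{ij})$ then also takes $t^{O(1)}$ values as the flag varies. Split term $l$ into one term per value, and absorb that value into $u_l$. By (5), this gives a decomposition of the test with $p^{\tau+o(1)}$ terms and coefficients in $\{0,1\}$. Apply Lemmas 2 and 3, and let $\tau$ decrease to $\omega$. ∎

**Proof of Theorem 4.**

*Lower bound for tanh.* Stacking $M_{\rm hold}$ on $M_{\rm push}$ gives a matrix of rank $k+1$, and this persists under small perturbations. For a family of the form (1), the rows of the stacked matrix lie in the span of the $v_l$. So $\rho\ge k+1$, and Theorem 2 applies.

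*Upper bound for tanh.* Choose distinct positive numbers $\theta_0,\dots,\theta_k$, all different from 1. The vectors $(1,\theta_l,\dots,\theta_l^k)$ form a basis of $\mathbb R^{k+1}$. Let $v_l^{\rm T}y$ be the coordinates of $y=(y_0,\dots,y_k)$ in this basis. Then (1) holds with
$$u_l=(1,\theta_l,\dots,\theta_l^{k-1})^{\rm T},\qquad\alpha_l({\rm push})=1,\qquad\alpha_l({\rm hold})=\theta_l.$$
By Lagrange interpolation,
$$\lambda_l:=v_l^{\rm T}\mathbf 1=\prod_{j\ne l}\frac{1-\theta_j}{\theta_l-\theta_j}\ne0.$$
Since $M_a\mathbf 1=\mathbf 1$, we have $\sum_l\alpha_l(a)\lambda_lu_l=\mathbf 1$ for both flags. Use the $k+1$ units
$$P_l=\tanh\Big(\tfrac12\big(\log\alpha_l(a)+\eta v_l^{\rm T}y/\lambda_l-\Lambda\big)\Big).$$
As $\Lambda\to\infty$, the quantity $e^\Lambda(1+P_l)/2$ tends to $\alpha_l(a)\exp(\eta v_l^{\rm T}y/\lambda_l)$, uniformly on bounded sets. Therefore the affine read-out
$$\frac1\eta\Big(\sum_l\lambda_lu_l\,\frac{e^\Lambda(1+P_l)}2-\mathbf 1\Big)$$
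tends to $M_ay+O(\eta)$. Lemma 3 applies.

*Lower bound for $g$.* The matrices $M_{\rm hold}$, $M_{\rm push}$ and $M_{\rm hold}-M_{\rm push}$ all have rank $k$. By Lemma 1, for suitable parameters the corresponding Jacobians also have rank $k$, at a point where (3) holds with coefficients in $\{0,1\}$. Let $K_1$, $K_2$ and $K_3$ count the units whose coefficient is 1 on *hold* only, on *push* only, and on both. The three ranks give
$$K_1+K_3\ge k,\qquad K_2+K_3\ge k,\qquad K_1+K_2\ge k.$$
Adding these inequalities gives $2K\ge3k$.

*Upper bound for $g$.* Let $f=1$ for *push* and $f=0$ for *hold*. Group the slots into consecutive pairs. For the pair $(i,i+1)$, use the three units
$$A=g\big(\tfrac{y_i}4+\tfrac12-f\big),\quad P=g\big(\tfrac{y_{i-1}-y_i}4+2f-2\big),\quad H=g\big(\tfrac{y_{i+1}-y_i}4+2f\big).$$
For $\|y\|_\infty\le2$, the pair $(4A+4P+2,\;4A+4H-2)$ equals $(y_{i-1},y_i)$ when $f=1$, and $(y_i,y_{i+1})$ when $f=0$. If $k$ is odd, compute the last slot with two units as
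$$4g\big(\tfrac{y_{k-1}}4+2f-2\big)+4g\big(\tfrac{y_k}4-2f\big)+4.$$
This layer has $\lceil3k/2\rceil$ units, and Lemma 3 applies. ∎

**Proof of Theorem 6.** Start from the zero state and use the read-out $s_n/\eta$.

For Copy, arrange the state in $p+1$ blocks of size $d$. On flag $(i,j)$, open the reset gate exactly on block $j$, and the update gate exactly on blocks $0$ and $i$. The candidate of block 0 is $\tanh(\eta x_t)$. The candidate of every other block is tanh of the sum of all blocks of $r_t\odot s_{t-1}$, and this sum is block $j$ of $s_{t-1}$.

For Window, take the candidate $\tanh(\eta x_t,s^1_{t-1},\dots,s^{k-1}_{t-1})$. Set $z_t=1$ on *push* and $z_t=0$ on *hold*, with $r_t=1$ in GRU. In LSTM, use these values for $i_t$ and their complements for $f_t$.

In both cases the state stays in $[-\eta,\eta]^k$. Each step performs the required selection, except that copied entries pass through tanh, which changes them by at most $\eta^3/3$. The final read-out error is thus at most $n\eta^2/3$. ∎

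**Proof of Theorem 7.**

*Models other than GRU.* In the block from the inbox to the working slots, the differences $M_\pi-M_{\pi'}$ include every $E_{ij}-E_{i1}$. The matrices $M_\pi$ therefore span at least $p(p-1)$ dimensions, and so do all nearby families. Hence $\rho\ge p(p-1)$. The claim follows from Theorems 1, 2 and 5 and from (2).

*Lower bound for GRU.* Fix parameters and a point $y$ as in Lemma 1. Let $\xi_a\in\mathbb R^{5K}$ list the diagonal entries of $\Delta_1,\dots,\Delta_5$ in (4). The derivative of working slot $i$ with respect to inbox entry $j$ is then $J_{ij}(\xi_a)$, where $J_{ij}$ is a polynomial of degree at most 2 that does not depend on $a$.

For each $\pi:[p]\to[p]$, define the polynomial
$$G_\pi=\prod_{i=1}^pJ_{i,\pi(i)}.$$
The number $J_{ij}(\xi_{\pi'})$ is within $\delta$ of 1 if $j=\pi'(i)$, and within $\delta$ of 0 otherwise. So the $p^p\times p^p$ matrix $\big(G_\pi(\xi_{\pi'})\big)$ tends to the identity as $\delta\to0$, and is invertible for small $\delta$.

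The $G_\pi$ are then linearly independent polynomials of degree at most $2p$ in $5K$ variables. Using $K\ge2p$ from Theorem 1,
$$p^p\le\binom{5K+2p}{2p}\le\Big(\frac{e(5K+2p)}{2p}\Big)^{2p}\le\Big(\frac{3eK}{p}\Big)^{2p}.$$
Hence $K\ge p^{3/2}/(3e)>p^{3/2}/9$.

*Upper bound for GRU.* Put $q=\lceil\sqrt p\,\rceil$, and split the working slots into blocks $B_1,\dots,B_q$ of size at most $q$. Keep every update gate open.

The first $pq$ units store $q$ copies of $\tanh(\eta x_t)$. Divided by $\eta$, each copy is a vector $\hat y\in[-1,1]^p$ within $\eta^2/3$ of the inbox. On flag $\pi$, open the reset gate of entry $j$ in copy $b$ exactly when $j\in\pi(B_b)$. On *hold*, close all these gates. The vectors
$$w_b=\sum_{j\in\pi(B_b)}\hat y_j\,(1,j,\dots,j^{q-1})^{\rm T},\qquad b=1,\dots,q,$$
with $w_b=0$ on *hold*, are then fixed linear functions of $r_t\odot s_{t-1}$.

Any $q$ or fewer of these Vandermonde vectors are independent. So for $i\in B_b$, the value $\hat y_{\pi(i)}$ is a linear function of $w_b$, with coefficients that depend on $\pi$.

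Let $\hat m\in\mathbb R^p$ be the current read-out of the working slots. Consider the flag-dependent linear map that sends $(w_1,\dots,w_q,\hat m)$ to $(\hat y_{\pi(i)})_i$ on flag $\pi$, and to $\hat m$ on *hold*. Its nonzero entries lie in $pq+p$ fixed positions, so this family has rank at most $pq+p$. By Lemma 2, a layer of $pq+2p$ further units computes it within any $\delta$, for $\|\hat y\|_\infty\le1$ and $\|\hat m\|_\infty\le2$. Keep the reset gates of these units open, so that $\hat m$ is available at the next step.

Initialize the copies at zero and the layer as in Lemma 3. After a flag $\pi$, the error in the working slots is at most $\eta^2/3+\delta$, and each *hold* adds at most $\delta$. The final error is therefore at most $\eta^2/3+(n+1)\delta$. The total dimension is $2p(q+1)$. ∎
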